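# Motivating Careerists in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organization that cannot commit to promotion rules can still decide what its evaluators see. We ask what this choice can secure in every equilibrium. A principal retains or replaces an agent who knows his own type. Types and performance records are finite, and the agent's policy options and policy preferences are general. If full transparency admits an equilibrium in which the principal ignores the record, then so does every information structure. Otherwise, a reward scheme can be approximated in all equilibria if and only if no weakening or reversal of it would widen the gap between the rents of good and bad types. The best worst-equilibrium payoff is then the value of a linear program. One institution approaches this value: pass/fail grades that reach evaluators undated and after a random delay. We apply the result to reform policymaking and to showcase projects.

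## 1 Introduction

Career incentives rest on expectations. An official works for a good record if he expects it to count, and his superior lets it count if she expects it to reveal a good official. Either expectation can fail.

Two failures are familiar. In the first, nobody expects reform to be rewarded, nobody reforms, and there is nothing to reward. In the second, visible results are rewarded just enough to attract showcase projects. The showcases discredit visible results, so the reward stays too small to attract real reform. This is one reading of the "face innovation" of Chinese local officials (Teets, 2015).

Liu (2020) argues that limiting transparency can make performance-based rewards credible. He compares three information structures for an agent who both chooses and implements a reform. All three admit an inaction equilibrium, which he sets aside, and his ranking depends on which of the remaining equilibria is played. An organization can choose its reporting rules, but it cannot simply choose an equilibrium.

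We ask which incentives can be guaranteed by the choice of information alone, and by what institution. We consider a retain-or-replace decision about an agent who knows his type, with finitely many types and records. Policymaking may have many dimensions and stages. Types may differ in preferences, competence and love of office, and the incumbent may be advantaged or disadvantaged. We allow every information structure with finitely many messages, including those that tell the agent privately how he will be monitored.

The answer has two cases. If full transparency has an equilibrium in which retention ignores the record, no information structure removes it. Otherwise everything depends on the *rent gap*, a weighted difference between the payoffs of good and bad types. A scheme can be approximated in every equilibrium exactly when diluting or reversing its rewards cannot increase this gap. Ordinary credibility is the first-order version of this condition, and a guarantee requires the global version. Every such scheme is enforced by a *deferred review*, in which a pass/fail grade goes to a randomly delayed evaluator who does not learn when it was earned.

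We give two applications. Liu's baseline model falls in the first case, so information alone cannot improve on inaction. Yet making an arbitrarily small share of grades binding secures nearly the payoff from a complete contract, provided the contract is not allowed to sort identically motivated agents by tie-breaking. In a model of face innovation with few self-motivated reformers, the guarantee jumps from almost zero to the commitment payoff when the real reformer's rent overtakes the imitator's. Public structures, and structures of bounded size, guarantee almost nothing on either side of that threshold.

Our study contributes to the debate on the right kind of transparency (Crémer, 1995; Prat, 2005; Fox and Van Weelden, 2012). Work on flexible monitoring of career-minded agents typically uses a preferred equilibrium, a Gaussian model or a refinement (Rodina, 2017; Hörner and Lambert, 2021; Camboni et al., 2025). The closest paper in purpose is Gan and Li (2025). They find the cheapest random bonus that induces effort in every equilibrium, with binary effort, a fixed binary outcome and a continuous reputational payoff. We have no money and design the monitoring instead. Ali et al. (2022) and Halac, Kremer and Winter (2024) study worst-equilibrium design for certification and for teams.

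The closest characterization is that of Morris, Oyama and Takahashi (2024), for binary-action supermodular games with a dominance state. Our condition resembles the form theirs takes in potential games. In general, however, a retention game is neither supermodular nor a potential game: a bad type wants to pass when passing is rewarded, and the principal stops rewarding it when he does. Our messages also describe endogenous behavior, and we assume no dominance state.

The proof borrows several ideas. Obtaining an equilibrium by maximizing an auxiliary objective is in the spirit of Ui (2001) and of the credibility theorem of Glazer and Rubinstein (2006). Chains of overlapping information go back to Rubinstein (1989). Our geometric delays resemble the perfect foresight dynamics studied by Hofbauer and Sorger (1999), which Takahashi (2008) relates to incomplete information. The shift argument that we use to analyze them adapts one from coding theory (Yedla et al., 2012).

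## 2 Model

### 2.1 Policy setting

An agent ("he") makes policy for a principal ("she"). He privately knows his type $t$, which is drawn from a finite set with probabilities $\pi_t>0$. His term produces a *record* $z$ in a finite set $Z$. The record contains everything that could be monitored, such as his decision, its implementation and its consequences.

A *plan* describes his conduct in every contingency. We identify it with a triple $(p,u,y)$, where $p$ is the distribution of the record, $u$ is his expected policy payoff net of costs, and $y$ is the principal's expected policy payoff. Type $t$ chooses from a nonempty compact set $A_t$ of plans. This set is convex because he can randomize.

### 2.2 Payoffs

The principal retains or replaces the agent. The agent and the principal receive, respectively,

$$u+R_t\Pr(\text{retention})\qquad\text{and}\qquad y+w_t\Pr(\text{retention}).$$

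Here $R_t>0$ is the value of office, and $w_t\in\mathbb R$ is her gain from keeping type $t$ rather than appointing a replacement. Write $\bar w=\sum_t\pi_tw_t$ and $\|w\|=\sum_t\pi_t|w_t|$.

### 2.3 Information structures

An *information structure* consists of a finite message set $M$ and a random stochastic matrix $K$, drawn independently of $t$. The entry $K_{zm}$ is the probability that record $z$ generates message $m$. The agent observes $K$ before acting. The principal knows the distribution of $K$ and observes only $m$.

The structure is *public* if $K$ is not random. *Full-Transparency* is the public structure with $m=z$.

### 2.4 Timing of interactions

1. The information structure is fixed and announced.
2. The agent observes $(t,K)$ and chooses a plan.
3. The record and the message are realized.
4. The principal observes the message and decides on retention.

### 2.5 Interpretation

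In Liu's model the agent is congruent ($C$) with probability $\pi$ and noncongruent ($N$) otherwise. Both types value office at $R$. Up to a constant in the principal's payoff, $w_C=\alpha(1-\pi)$ and $w_N=-\alpha\pi$ for some $\alpha>0$, so $\bar w=0$. A plan specifies a policy and an effort for each state that the agent may observe.

As in that model, the organization can commit to what the principal sees. She cannot commit to how she will use it.

## 3 Analysis

### 3.1 Definitions

A *rule* $r\in[0,1]^Z$ gives a retention probability for each record. Type $t$'s rent, measured in units of office, and the *rent gap* are

$$U_t(r)=\max_{(p,u,y)\in A_t}\Big\{\frac{u}{R_t}+r\cdot p\Big\},\qquad \Gamma(r)=\sum_t\pi_tw_tU_t(r).$$

In Liu's model, $\Gamma$ is proportional to $U_C-U_N$.

Let $\mathcal B(r)$ be the set of pairs

$$D=\sum_t\pi_tw_tp_t,\qquad V=\sum_t\pi_ty_t+D\cdot r$$

that arise when every type chooses an optimal plan against $r$. The coordinate $D_z$ is the principal's ex ante gain from retaining after record $z$, and $V$ is her total payoff. Let $\underline V(r)$ be the smallest such $V$.

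An *equilibrium* consists of a retention strategy $\sigma\in[0,1]^M$ and plans that depend measurably on $K$, subject to two conditions. The plans are optimal against the rule $K\sigma$. The strategy $\sigma$ maximizes $\Lambda\cdot\sigma'$ over $\sigma'\in[0,1]^M$, where

$$\Lambda=E[K^{\top}D(K)]$$

and $D(K)$ is generated by the plans. This is Bayes–Nash equilibrium. If every type can generate every record and $w$ takes both signs, suitable off-path beliefs make it a perfect Bayesian equilibrium.

A structure's *guarantee* is the infimum of the principal's payoff over its equilibria. Let $W^*$ be the supremum of the guarantee over all structures.

An *audit* is a probability distribution $\nu$ over rules. An equilibrium *induces* the audit given by the distribution of $K\sigma$. An audit $\nu$ is *enforceable* if there is a sequence of structures such that, whichever equilibrium is played in each, the induced audits converge weakly to $\nu$.

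We can also read a rule $r$ as a *test*, which record $z$ passes with probability $r_z$. Suppose the principal retains with probability $a$ after a pass and $b$ after a fail. With $x=(a,b)\in[0,1]^2$, the agent faces the *dilution*

$$r^x=ar+b(\mathbf 1-r).$$

Following the grade is $x^*=(1,0)$, ignoring it is $a=b$, and reversing it is $a<b$.

**Definition.** An audit $\nu$ is *resilient* if

$$\int\Gamma(r^x)\,d\nu(r)\le\int\Gamma(r)\,d\nu(r)\qquad\text{for all }x\in[0,1]^2.\tag{1}$$

Finally, an *inaction equilibrium* is one in which $\sigma$ is constant, so that the agent behaves as if he had no career.

**Condition S.** Full-Transparency has no inaction equilibrium.

Equivalently, every $D$ arising in $\mathcal B(0)$ has a strictly positive and a strictly negative coordinate. With one good type, one bad type and $\bar w=0$, this says that the two types generate different distributions of records when careers are not at stake. The difference may be arbitrarily small.

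### 3.2 Equilibria

**Theorem (Guarantee).**

1. *Every information structure has an equilibrium that induces a resilient audit.*
2. *If Condition S holds, an audit is enforceable if and only if it is resilient, and*
$$W^*=\sup\Big\{\int\underline V\,d\nu:\ \nu\text{ is resilient}\Big\}.\tag{2}$$
*The deferred reviews defined below enforce every resilient audit and approach $W^*$.*
3. *If Condition S fails, every information structure has an inaction equilibrium.*

Program (2) is linear in $\nu$, with one constraint for each point of the unit square. It involves no messages, beliefs or fixed points.

Part 1 comes from the envelope theorem. The derivative of $\Gamma$ with respect to $r_z$ is $D_z$, which is also the principal's gain from retaining after $z$. A strategy that maximizes the expected rent gap therefore satisfies her equilibrium conditions. Its dilutions are feasible strategies too, so the audit it induces is resilient.

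When best responses are unique, the same identity shows that an audit arises in *some* equilibrium of some structure exactly when $x^*$ satisfies the first-order condition for (1). The cost of insisting on all equilibria is thus the step from a first-order condition to a global maximum.

With Liu's two types, (1) has a simple form. Let $P_t(s)$ be type $t$'s average pass rate when passing raises the retention probability by $s$. Resilience says that

$$\int_s^1\big[P_C(\tau)-P_N(\tau)\big]\,d\tau\ge0\qquad\text{for all }s\in[-1,1].$$

The bad type may pass more often at some stakes, as long as the good type makes up for it at higher stakes.

**Deferred review.** The institution has desks $1,\dots,n$ and a final desk $n+1$. It uses an audit $\mu$, a control test $r^\circ$, and small probabilities $\eta,\delta,h$.

- With probability $\eta$, the agent is told that he is in a control group. He is graded by $r^\circ$, and his grade goes to the final desk.
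- Otherwise he is told three independent draws: a date $i$ uniform on $\{1,\dots,n\}$, a test $r\sim\mu$, and a test $\xi$ uniform on $[0,1]^Z$. After he acts, one of two things happens.
  - With probability $1-\delta$, he is graded by $r$. The grade goes to desk $j\in\{i,\dots,n\}$ with probability $h(1-h)^{j-i}$, and otherwise to the final desk.
  - With probability $\delta$, he is graded by $\xi$ and the grade goes to the final desk. This serves only to smooth out ties.

The principal observes the desk and the grade, and nothing else.

The control test has such low stakes that it sorts agents correctly however its grades are used. The control group outweighs the other files at the final desk, so that desk follows the grade.

Every earlier desk could copy the next desk's standard and weakly prefers its own. Adding these inequalities shows that the rent gap at the first date is almost as large as it would be if all desks followed the grade. If (1) holds strictly for $\mu$, the first cohort must then expect its grades to be followed almost surely. Its files can reach every desk, so the same is true of every later cohort. The argument needs no monotonicity in the agent's behavior.

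### 3.3 Welfare comparison

In Liu's baseline model, the agent observes whether a reform is good, which has probability $\phi$. A bad reform fails. A good reform succeeds with probability equal to his effort $e\in[0,1]$, and effort costs $e^2/\lambda$. The status quo pays everyone $0$. The principal and type $C$ receive $v$ from success and $-v$ from failure, while type $N$ receives $-v$ from any reform. The parameters satisfy

$$\lambda(v+R/2)\le1,\qquad R\ge\max\{2\sqrt{v/\lambda},\,v\}.$$

Without career concerns both types keep the status quo, so Condition S fails. We therefore allow a little commitment. Call a desk *binding* if the principal must follow the grade there.

Let $W^c$ be the supremum of her payoff when she can commit to any retention probability as a function of policy, effort and outcome. In this benchmark she also chooses among the agent's best responses. The only restriction is that the two types act alike when the reform is bad, where their payoffs are identical.

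**Proposition 1 (Reform policymaking).** *In Liu's baseline model, for every $\varepsilon>0$ there is a deferred review, with no control group and a binding final desk, such that*

1. *the final desk is reached with probability below $\varepsilon$, whatever the agent does; and*
2. *every equilibrium gives the principal at least $W^c-\varepsilon$.*

The benchmark $W^c$ is at least her payoff in each of the equilibria that Liu compares. Thus an arbitrarily small amount of commitment removes both the credibility problem and the selection problem in his model.

### 3.4 Policy implications

We now consider face innovation. Keep the types and selection payoffs of Section 2.5. The record is $1$ if there is a visible result and $0$ otherwise. The status quo produces record $0$ and zero payoffs.

Type $C$ can undertake a real reform. It produces record $1$, gives the principal $1$, and has net cost $c_C$ to him. With a small probability $\zeta>0$, he learns before choosing that he instead enjoys a net benefit exceeding $R$.

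Type $N$ can build a showcase. It produces record $1$ with probability $\gamma\in(0,1)$, costs him $c_N$, and costs the principal $\ell\ge0$.

Assume $0<c_N/\gamma<c_C<R$, so that showcases become attractive at lower stakes than real reform. Assume also $\pi>(1-\pi)\ell$. For small $\zeta$, the commitment payoff is

$$\overline W=\pi-(1-\pi)\ell+\alpha\pi(1-\pi)(1-\gamma),$$

and Full-Transparency has an equilibrium that attains it.

**Proposition 2 (Face innovation).** *Fix all parameters except $\zeta$, and let $\zeta\to0$.*

1. *If $R-c_C>\gamma R-c_N$, then $W^*=\overline W$ for all sufficiently small $\zeta$.*
2. *If $R-c_C<\gamma R-c_N$, then $W^*$ is at most $O(\zeta)$.*
3. *In either case, public structures guarantee at most $O(\zeta)$. So do structures whose number of messages has a fixed bound.*

Teets (2015) proposes tying promotions to the long-term results of a policy, even after the official has moved on. Liu doubts that this solves the commitment problem. Proposition 2 identifies a different benefit of delay. When a file may reach any of many later evaluators, and none of them knows its date, their standards are tied together. This can rule out the showcase equilibrium, although delay reveals nothing new about the policy.

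The remedy has a sharp limit. If imitators earn more from the reward than real reformers do, no reporting system guarantees more than a negligible gain, even though a good equilibrium exists.

## 4 Conclusion

For retention decisions about an agent who knows his type, we have determined what information design can guarantee. It needs some sorting in the absence of career concerns. Given that, it enforces exactly the resilient schemes, and deferred pass/fail reviews suffice.

The guarantee is approached rather than necessarily attained, and it may require many desks. It concerns equilibria rather than all rationalizable behavior, and the upper bound does not impose refinements such as divinity. We do not treat rewards that vary continuously with reputation. Appendix B extends part of the theorem to agents who do not know their own ability.

## Appendix A: Omitted Proofs

### A.1 Preliminary

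The definitions of $U_t$, $\Gamma$ and $\mathcal B$ make sense for all $r\in\mathbb R^Z$. Adding a constant to $r$ does not change the optimal plans. By the maximum theorem, $\mathcal B$ is upper hemicontinuous with nonempty compact convex values. Hence $\underline V$ is bounded and lower semicontinuous on $[0,1]^Z$. Also,

$$|\Gamma(r)-\Gamma(r')|\le\|w\|\,\|r-r'\|_\infty,\qquad \|D\|_1\le\|w\|,\qquad D\cdot\mathbf 1=\bar w.$$

Each $U_t$ is convex, and every optimal $p_t$ is a subgradient. This has two consequences:

- **(E1)** For Lebesgue-almost every $r$, all optimal plans give $D=\nabla\Gamma(r)$.
- **(E2)** On any line $r+\tau r'$, for almost every $\tau$, all optimal plans give $D\cdot r'=\frac{d}{d\tau}\Gamma(r+\tau r')$.

Let $\xi$ be uniform on $[0,1]^Z$ and independent of everything else. For $\delta\in(0,1)$, define

$$\Gamma_\delta(r)=\frac{E\,\Gamma((1-\delta)r+\delta\xi)}{1-\delta},\qquad\text{so that}\qquad\nabla\Gamma_\delta(r)=E\,\nabla\Gamma((1-\delta)r+\delta\xi).$$

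This gradient is continuous, since it is the convolution of a bounded function with an integrable density. Moreover, $\varepsilon_\delta:=\sup_{[0,1]^Z}|\Gamma_\delta-\Gamma|\to0$ as $\delta\to0$.

For a given structure, write $\Psi(\sigma)=E\,\Gamma(K\sigma)$ and $\Psi_\delta(\sigma)=E\,\Gamma_\delta(K\sigma)$.

**Lemma 1.**

*(a) Suppose $\delta_k\to0$, $\sigma_k\to\sigma$, and $\max_{\sigma'}\nabla\Psi_{\delta_k}(\sigma_k)\cdot(\sigma'-\sigma_k)\to0$. Let $\rho_k=(1-\delta_k)K\sigma_k+\delta_k\xi$. Then $\sigma$ belongs to an equilibrium whose payoff is a subsequential limit of $E\,\underline V(\rho_k)$.*

*(b) Every local maximizer of $\Psi$ on $[0,1]^M$ belongs to an equilibrium.*

*Proof.* (a) Let $J_k(K)=E[(\nabla\Gamma(\rho_k),\underline V(\rho_k))\mid K]$. By (E1), the pair inside the expectation lies in $\mathcal B(\rho_k)$ almost surely. Since $\rho_k\to K\sigma$ uniformly in $\xi$, upper hemicontinuity and convexity give

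$$\operatorname{dist}(J_k(K),\mathcal B(K\sigma))\to0\quad\text{for each }K.$$

The $J_k$ are uniformly bounded, so a subsequence converges weakly in $L^2$ to some $J=(D,V)$. The functional $J\mapsto E\operatorname{dist}(J(K),\mathcal B(K\sigma))$ is convex and continuous, hence weakly lower semicontinuous. Therefore $J(K)\in\mathcal B(K\sigma)$ almost surely. By measurable selection, there are optimal plans that generate $J$.

Along the subsequence,

$$\nabla\Psi_{\delta_k}(\sigma_k)=E[K^\top\nabla\Gamma(\rho_k)]\to E[K^\top D(K)]=\Lambda.$$

Thus $\Lambda\cdot(\sigma'-\sigma)\le0$ for all $\sigma'$, and we have an equilibrium. Its payoff is $E\,V(K)=\lim E\,\underline V(\rho_k)$.

(b) Suppose $\sigma$ maximizes $\Psi$ on the intersection of the cube with a closed ball around $\sigma$. Take $\delta_k\to0$, and let $\sigma_k$ maximize $\Psi_{\delta_k}(\sigma')-\|\sigma'-\sigma\|_2^2$ on that set. Uniform convergence gives $\sigma_k\to\sigma$, so the ball constraint is eventually slack. The gradient of the penalty at $\sigma_k$ tends to zero, and the first-order condition gives the hypothesis of (a). ∎

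For $x=(a,b)$, let $d(x)=\|x-x^*\|_1=1-a+b$. This function is affine and nonnegative on the square, and $\|r^x-r\|_\infty\le d(x)$.

**Lemma 2 (Control test).** *Under Condition S, there are a test $r^\circ$ and a number $\kappa>0$ such that, for all $x\in[0,1]^2$ and all $(D,V)\in\mathcal B((r^\circ)^x)$,*

$$D\cdot r^\circ\ge\kappa,\qquad D\cdot(\mathbf 1-r^\circ)\le-\kappa.\tag{3}$$

*Consequently,*

$$\Gamma((r^\circ)^x)\le\Gamma(r^\circ)-\kappa\,d(x).\tag{4}$$

*Proof.* Let $\mathcal D$ be the set of vectors $D$ arising in $\mathcal B(0)$. It is compact and convex.

Suppose $\bar w\ge0$. By Condition S, $\mathcal D$ is disjoint from $\mathbb R_+^Z$. Strict separation gives $f\in[0,1]^Z$ and $c>0$ with $f\cdot D\le-2c$ on $\mathcal D$. Put $r^\circ=\mathbf 1-\tau f$. Every dilution of $r^\circ$ is within $\tau$ of a constant. For small $\tau>0$, upper hemicontinuity therefore gives $f\cdot D\le-c$ at every dilution. Then

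$$D\cdot(\mathbf 1-r^\circ)\le-\tau c,\qquad D\cdot r^\circ=\bar w-\tau f\cdot D\ge\tau c.$$

If $\bar w<0$, separate $\mathcal D$ from $\mathbb R_-^Z$ to obtain $f\in[0,1]^Z$ with $f\cdot D\ge2c$, and use $r^\circ=\tau f$. In both cases (3) holds with $\kappa=\tau c$.

The segment from $(r^\circ)^x$ to $r^\circ$ consists of dilutions and has direction $(1-a)r^\circ-b(\mathbf 1-r^\circ)$. Integrating along it with (E2) and (3) gives (4). ∎

### A.2 Proof of the Theorem

**Part 1.** Let $\sigma$ maximize the continuous function $\Psi$. By Lemma 1(b), it belongs to an equilibrium. For any $x$, the strategy $\sigma^x=a\sigma+b(\mathbf 1-\sigma)$ is feasible, and $K\sigma^x=(K\sigma)^x$ because $K$ is stochastic. The inequality $\Psi(\sigma^x)\le\Psi(\sigma)$ is therefore (1).

**Part 3.** If Condition S fails, some optimal plans against constant rules give $D\ge0$ or $D\le0$. Let the agent use these plans for every $K$. Then $\Lambda\ge0$ or $\Lambda\le0$, so $\sigma=\mathbf 1$ or $\sigma=0$ completes an inaction equilibrium.

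**Part 2, necessity.** Since $\Gamma$ is continuous, the set of resilient audits is weakly closed. By Part 1, every enforceable audit is a limit of resilient audits, and so is resilient.

**Part 2, sufficiency.** Let $\nu$ be resilient. Fix $\eta\in(0,1)$, and let $\mu$ put weight $1-\eta$ on $\nu$ and weight $\eta$ on $r^\circ$. Define

$$g(x)=\int\Gamma(r^x)\,d\mu,\qquad g_\delta(x)=\int\Gamma_\delta(r^x)\,d\mu.$$

By (1) and (4),

$$g(x)\le g(x^*)-\eta\kappa\,d(x).\tag{5}$$

Consider a deferred review with $h\le1/2$, $L=nh$, and

$$\|w\|(\delta+1/L)<\eta\kappa.\tag{6}$$

Take any equilibrium. Let $\sigma_j\in[0,1]^2$ be the retention probabilities after a pass and a fail at desk $j$. Let $\Lambda_j\in\mathbb R^2$ be the corresponding coordinates of $\Lambda$.

*Step 1: the final desk follows the grade.* An agent outside the control group reaches the final desk with probability at most

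$$\delta+\frac1n\sum_{i=1}^n(1-h)^{n+1-i}\le\delta+\frac1L.$$

Such agents contribute at most $\|w\|(\delta+1/L)$ in absolute value to each coordinate of $\Lambda_{n+1}$. By (3), the control group contributes at least $\eta\kappa$ to the pass coordinate and at most $-\eta\kappa$ to the fail coordinate. Hence (6) forces $\sigma_{n+1}=x^*$.

*Step 2: no desk prefers the next desk's standard.* Set $\sigma_j=x^*$ for all $j>n$, and define

$$x_i=\sum_{j\ge i}h(1-h)^{j-i}\sigma_j.$$

Then $x_{n+1}=x^*$ and

$$x_i=h\sigma_i+(1-h)x_{i+1}.\tag{7}$$

An agent who is told $(i,r,\xi)$ faces the rule $(1-\delta)r^{x_i}+\delta\xi$. By (E1), his plans generate a vector $D$ whose average over $\xi$ is $\nabla\Gamma_\delta(r^{x_i})$. By the chain rule,

$$\nabla g_\delta(x)=\int\big(\nabla\Gamma_\delta(r^x)\cdot r,\ \nabla\Gamma_\delta(r^x)\cdot(\mathbf 1-r)\big)\,d\mu.$$

For $j\le n$, it follows that

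$$\Lambda_j=\frac{(1-\eta)(1-\delta)}{n}\sum_{i\le j}h(1-h)^{j-i}\,\nabla g_\delta(x_i).$$

Optimality at desk $j$ gives $\Lambda_j\cdot(\sigma_j-\sigma_{j+1})\ge0$. Sum over $j\le n$, exchange the order of summation, and use

$$\sum_{j=i}^nh(1-h)^{j-i}(\sigma_j-\sigma_{j+1})=x_i-x_{i+1}.$$

The result is

$$\sum_{i=1}^n\nabla g_\delta(x_i)\cdot(x_i-x_{i+1})\ge0.\tag{8}$$

*Step 3: the first cohort's grades are nearly followed.* Let $\chi_\delta$ be a modulus of continuity of $\nabla g_\delta$ on the square, from the $\ell^1$ norm to the sup norm. It does not depend on $n$ or $h$. By (7), $\|x_i-x_{i+1}\|_1\le2h$, so

$$g_\delta(x_i)-g_\delta(x_{i+1})\ge\nabla g_\delta(x_i)\cdot(x_i-x_{i+1})-2h\chi_\delta(2h).$$

Summing and using (8) gives $g_\delta(x_1)\ge g_\delta(x^*)-2L\chi_\delta(2h)$. Together with (5), this yields

$$\eta\kappa\,d(x_1)\le2\varepsilon_\delta+2L\chi_\delta(2h).$$

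*Step 4: so are every cohort's grades.* Since $d$ is affine and nonnegative, (7) gives $d(x_i)\ge(1-h)d(x_{i+1})$. Also $(1-h)^{-n}\le\exp(2L)$. Therefore

$$\max_{i\le n}d(x_i)\le\frac{2\exp(2L)}{\eta\kappa}\big(\varepsilon_\delta+L\chi_\delta(2h)\big).\tag{9}$$

Now choose the parameters in order. Take $L>2\|w\|/(\eta\kappa)$. Next take $\delta\le\eta$ so small that (6) holds and the $\varepsilon_\delta$ term contributes at most $\eta/2$ to (9). Finally take $n$ so large that, with $h=L/n$, the other term contributes at most $\eta/2$. None of these choices depends on the equilibrium.

In every equilibrium, then, $d(x_i)\le\eta$ for all $i$. With probability $(1-\eta)^2$ the agent's test is drawn from $\nu$, and in that event the rule he faces is within $2\eta$ of his test. Letting $\eta\to0$ shows that $\nu$ is enforceable.

**Part 2, value.** An equilibrium pays at least $E\,\underline V(K\sigma)$. Since $\underline V$ is bounded and lower semicontinuous, the guarantees of the reviews just constructed have lower limit at least $\int\underline V\,d\nu$. This proves "$\ge$" in (2).

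For the converse, fix any structure. Let $\sigma_\delta$ maximize $\Psi_\delta$, and put $\rho_\delta=(1-\delta)K\sigma_\delta+\delta\xi$. Since $\rho_\delta^x=(1-\delta)K\sigma_\delta^x+\delta\xi^x$,

$$E\,\Gamma(\rho_\delta^x)\le E\,\Gamma\big((1-\delta)K\sigma_\delta^x+\delta\xi\big)+\delta\|w\|d(x)\le E\,\Gamma(\rho_\delta)+\delta\|w\|d(x).$$

For small $\delta$, let $\nu_\delta$ put weight $\delta\|w\|/\kappa$ on $r^\circ$ and the rest on the distribution of $\rho_\delta$. By (4), $\nu_\delta$ is resilient. Moreover, $\int\underline V\,d\nu_\delta-E\,\underline V(\rho_\delta)\to0$.

Take $\delta_k\to0$ along which $\sigma_{\delta_k}$ converges. By Lemma 1(a), a subsequence of $\int\underline V\,d\nu_{\delta_k}$ converges to an equilibrium payoff of the given structure. Its guarantee is therefore at most the right side of (2). ∎

### A.3 Proof of Proposition 1

Let $k(e)=v+e^2/\lambda$. The parameter restrictions imply $\lambda v<1$ and $R>2v$. A reform yields either type a policy payoff of at most $\lambda v^2-v<0$. Since $\bar w=0$, $\Gamma(r^x)$ depends on $x$ only through $s=a-b$.

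*Step 1: describing a contract.* Take any contract in the benchmark. The bad state contributes at most zero to the principal's payoff. In the good state we may take best responses to be pure. Let $\rho_t$ be type $t$'s retention probability there.

Suppose $C$ keeps the status quo in the good state. Then $N$ either does the same, or reforms with zero effort and is retained more often. The principal's payoff is at most zero, which the constant test attains. That test is resilient.

Suppose instead that $C$ reforms with effort $e_C$. Let $u_N\ge0$ be $N$'s total payoff in the good state, and put $\beta_t=R\rho_t-u_N\le R$. If $N$ reforms with effort $e_N$, then $\beta_N=k(e_N)$. Otherwise $\beta_N=0$, and we set $e_N=0$. Neither type prefers the other's choice, so

$$k(e_C)-2v(e_C-e_N)\le\beta_C\le\min\{k(e_C),R\}.\tag{10}$$

In particular, $e_N\le e_C$. The principal's payoff is at most

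$$\phi\Big[\sum_{t\text{ reforms}}\pi_t(2e_t-1)v+\alpha\pi(1-\pi)\frac{\beta_C-\beta_N}{R}\Big].\tag{11}$$

*Step 2: making incentives strict.* Three changes preserve (10) and do not lower (11). If $N$ reforms with zero effort, move him to the status quo. If $e_C=0$, raise it to $\lambda v$. Then raise $\beta_C$ to $\min\{k(e_C),R\}$.

Next reduce the positive efforts by a common small amount. Afterwards,

$$e_C<1,\qquad k(e_N)<R,\qquad k(e_C)-2v(e_C-e_N)<R.$$

When $e_N>0$, these hold because $k$ is strictly increasing. When $e_N=0$, the last inequality holds because $k(e)-2ve$ is at most $v$ on $[0,\lambda v]$ and is strictly increasing thereafter. Reset $\beta_C=\min\{k(e_C),R\}$ and, if $N$ reforms, $\beta_N=k(e_N)$.

If $e_N=e_C$, raise the common reward slightly. If $e_N<e_C$, lower $\beta_C$ slightly and, if $N$ reforms, raise $\beta_N$ slightly. Now $\beta_N\le\beta_C<R$, and each type's assigned choice is his unique best option among the assigned choices and the status quo. The loss in (11) can be made arbitrarily small.

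*Step 3: a resilient test.* Define a test $r$ as follows. A reform with an assigned effort $e_t>0$ passes with probability

$$\min\Big\{1,\frac{\beta_t}{Re_t}\Big\}\ \text{ after success},\qquad\frac{(\beta_t/R-e_t)^+}{1-e_t}\ \text{ after failure}.$$

Every other record fails.

A good reform with effort $e_t$ passes with probability $\beta_t/R$, and a bad one passes with strictly smaller probability. If the last adjustments in Step 2 are small enough, the reward for a bad reform is thus below $k(e_t)$. Both types then strictly prefer the status quo in the bad state, under every dilution. Unassigned efforts are always strictly worse than the status quo. Hence $\underline V(r)$ equals the adjusted value of (11).

For $s\le0$, nobody reforms. For $s>0$, the relevant options in the good state are ordered in the same way by effort and by pass probability, counting the status quo as zero effort. Type $C$'s payoff exceeds $N$'s by $2ve$, so he chooses weakly higher effort and passes weakly more often. By (E2), $\Gamma(r^x)$ is nondecreasing in $s$. Thus the point mass at $r$ is resilient.

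*Step 4: enforcement.* Let $r^\circ$ pass a reform with effort $\lambda v$ with probability $\beta/R$, where $\beta=v-\lambda v^2/2$, and fail everything else. Only $C$ in the good state ever takes this option, so for some $c>0$,

$$\Gamma((r^\circ)^x)=c\,(s\beta-v+\lambda v^2)^+.$$

This is convex in $s$, zero at $s=-1$ and positive at $s=1$. Since $d(x)=1-s$, inequality (4) holds with $\kappa=\Gamma(r^\circ)/2$.

Let $Z$ distinguish the status quo, success and failure at each effort used by $r$ or $r^\circ$, and one category for all other reforms. Closing the plan sets adds only plans that use the last category. For small $\delta$, these are never optimal in the review.

Run the deferred review for the point mass at $r$, mixed with $r^\circ$ as before, with no control group and a binding final desk. Equilibria exist by the proof of Lemma 1, with $\sigma_{n+1}$ held fixed. Step 1 of the sufficiency proof now holds by assumption, and Steps 2–4 need only (4) from Lemma 2. As $\eta\to0$, the guarantee therefore has lower limit at least $\underline V(r)$, while the probability of the final desk is at most $\delta+1/L\to0$. Starting from a nearly optimal contract proves the result. ∎

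### A.4 Proof of Proposition 2

Let $s=r_1-r_0$, $s_N=c_N/(\gamma R)$ and $s_C=c_C/R$, so that $0<s_N<s_C<1$. Condition S holds because $\zeta>0$. Up to an additive constant and a positive factor, the rent gap is

$$f(s)=\zeta s-\gamma(s-s_N)^++(1-\zeta)(s-s_C)^+.$$

For $\zeta<\gamma$, this function increases up to $s_N$, decreases up to $s_C$, and then increases.

When $s<s_C$, the principal's payoff is at most $(1+\alpha)\zeta$. When $s\ge s_C$, it is at most $\overline W$, with equality at $s=1$. At $s=1$, type $C$ produces record $1$ more often than $N$, so this rule is an equilibrium under Full-Transparency. These facts verify the claims that precede the proposition. They also bound her expected payoff under any audit by

$$(1+\alpha)\big(\zeta+\Pr(s\ge s_C)\big).\tag{12}$$

*Part 1.* As $\zeta\to0$, we have $f(s_N)\to0$ and $f(1)\to(R-c_C-\gamma R+c_N)/R>0$. For small $\zeta$, the rule with $s=1$ is therefore resilient. Best responses to it are unique, so the Theorem gives $W^*=\overline W$.

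*Part 2.* Now the limit of $f(1)$ is negative. There is $c>0$ such that, for all small $\zeta$, $f\le-c$ on $[s_C,1]$ and $f\le\zeta$ elsewhere. Resilience against $x=(0,0)$ requires $\int f\,d\nu\ge0$. Hence $\nu(s\ge s_C)\le\zeta/c$, and (2) and (12) give the claim.

*Part 3, public structures.* The feasible values of $s$ form an interval $[-\bar s,\bar s]$. A strategy with $s=\min\{\bar s,s_N\}$ is a local maximizer of $\Psi$. By Lemma 1(b) it belongs to an equilibrium, and (12) applies.

*Part 3, bounded structures.* Let $s(K,\sigma)$ be the value of $s$ for the rule $K\sigma$, and define

$$F(\sigma)=E\,f(s(K,\sigma)),\qquad P(\sigma)=\Pr(s(K,\sigma)\ge s_C).$$

Let $\mathcal C$ be the connected component of $\{F\ge-\zeta\}$ that contains $\sigma=0$. It is compact. A maximizer of $F$ on $\mathcal C$ has $F\ge0>-\zeta$, so it is a local maximizer on the cube and belongs to an equilibrium. By (12), it suffices to bound $P$ on $\mathcal C$.

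Put $\theta=(s_C-s_N)/2$. For $\sigma\in\mathcal C$,

$$-\zeta\le F(\sigma)\le\zeta+P(\sigma)-\gamma\theta\Pr\big(s_C-\theta\le s(K,\sigma)<s_C\big).$$

If $\|\sigma'-\sigma\|_\infty\le\theta/2$, then $|s(K,\sigma')-s(K,\sigma)|\le\theta$. Combining these facts gives

$$\zeta+P(\sigma')\le\Big(1+\frac{2}{\gamma\theta}\Big)\big(\zeta+P(\sigma)\big).$$

Since $\mathcal C$ is connected, each of its points is joined to $0$ by a finite chain in $\mathcal C$ with steps of at most $\theta/2$. A shortest chain has at most two points in any cube of side $\theta/2$. It therefore has at most $H=2\lceil2/\theta\rceil^{|M|}$ points. As $P(0)=0$, we obtain $P\le(1+2/(\gamma\theta))^H\zeta$ on $\mathcal C$. The constant depends on the structure only through $|M|$. ∎

## Appendix B: Model Robustness

The main model assumes that the agent knows how much the principal would gain by retaining him. In many models of career concerns, this gain $w$ depends on an ability that he does not know.

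To cover them, suppose that his optimal behavior against each $r\in\mathbb R^Z$ determines a unique vector $D(r)$, with $D_z(r)=E[w\mathbf 1\{\text{record}=z\}]$, and a unique payoff $V(r)$ for the principal. Suppose both are continuous. As before, $D(r)$ is unchanged when a constant is added to $r$, and $D(r)\cdot\mathbf 1=\bar w$. Define resilience by (1), using

$$\Gamma(r)=\int_0^1D(\tau r)\cdot r\,d\tau.$$

**Proposition 3 (Unknown ability).** *In this setting, under Condition S, every resilient audit is enforceable by deferred reviews. If there are only two records, the whole Theorem holds.*

*Proof.* For $x=(a,b)$, a change of variables gives

$$\Gamma(r^x)=b\bar w+\int_0^{a-b}D(\tau r)\cdot r\,d\tau.$$

Its gradient in $x$ is $\big(D(r^x)\cdot r,\ D(r^x)\cdot(\mathbf 1-r)\big)$, which is continuous. Lemma 2 and the sufficiency proof differentiate $\Gamma$ only along dilutions. They therefore apply, with $\delta=0$.

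With two records, every rule is a dilution of the test $(1,0)$. The displayed formula then gives $\nabla\Gamma=D$ everywhere, so the rest of Sections A.1 and A.2 applies as well. ∎

With three or more records and unknown ability, $D$ need not be a gradient, and we do not claim that resilience is necessary.
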